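\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Periodic pulse trains of fixed shape for the approximate control of the Schr\"odinger equation with a polarizability term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a quantum system with a dipolar and a polarizability term, driven by a periodic on--off field whose amplitude and shape are fixed in advance. Only the period and the number of periods may depend on the task. The free Hamiltonian is assumed to have a discrete, rationally independent spectrum, and the results hold for all but countably many amplitudes and almost every shape. If the couplings connect all the energy levels, one pulse per period steers any state arbitrarily close to any other. Under an independence condition on the polarizability, which is generic for bounded potentials, two pulses per period do the same for any finite orthonormal family of states. The analogous property fails in every finite dimension $N\geq 7$. Both results hold in the Sobolev spaces of the Hamiltonian that do not depend on the field. For real Hamiltonians satisfying the same condition, the unitary operators that are strong limits of one-pulse trains are exactly those whose matrix is symmetric up to a change of phases of the eigenvectors. No estimate of the control time is given.
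\end{abstract}

\section{INTRODUCTION}

\subsection{Periodic control of quantum systems}

To second order in the intensity $u(t)$ of an applied field, the wavefunction of a particle on a Riemannian manifold $\Omega$ obeys
\begin{equation}\label{EQ_schrod}
\ii\frac{\partial\psi}{\partial t}=(-\Delta+V(x))\psi+u(t)W_1(x)\psi+u^2(t)W_2(x)\psi .
\end{equation}
The real functions $V$, $W_1$ and $W_2$ are the potential, the dipole moment and the polarizability.

Boussa\"id, Caponigro and Chambrion \cite{BCC} obtained two kinds of results for (\ref{EQ_schrod}), under non-degeneracy assumptions. First, a field that is switched between $0$ and a fixed value $\delta$ approximates any unitary operator on finitely many eigenstates. The switching times are fitted to the target and to the tolerance, and their number is not bounded. Second, a weak periodic field is enough for the particular task of passing from one eigenstate to another one coupled to it.

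This suggests the following question. \emph{Suppose that the field is both two-valued and periodic, and that its amplitude and its shape are chosen once and for all. What can be achieved by tuning only the period and the number of periods?} We show that, for a rationally independent spectrum and a typical amplitude and shape, these two numbers give approximate controllability as soon as arbitrary controls do. We also give a condition on the polarizability under which they approximate every unitary operator in the strong topology.

In the earlier results known to us, a general target is reached by shaping the field. This is the case for the geometric methods of \cite{CMSB,BCCS}, for the study of (\ref{EQ_schrod}) in \cite{Morancey,MN}, and for the exact controllability in projections with two-valued controls of \cite{BCC24}. It is also the case in finite dimension, for schemes that alternate between two Hamiltonians \cite{HA,Lloyd}, for pulse width modulation \cite{CRW} and for Floquet simulation \cite{OAWC}. There the target is encoded in a list of durations or of Fourier coefficients. Periodic fields of prescribed shape are analyzed in \cite{periodic}, for transfers between two eigenstates and in the limit of vanishing amplitude.

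Our method uses long periods rather than resonance. It has two costs. The spectral assumption, which is of the type introduced in \cite{CMSB}, is stronger than that of \cite{BCC}. Moreover, we obtain no bound on the duration or on the $L^1$ norm of the control.

Several tools come from elsewhere. Confining the motion to a subspace by a large energy shift is the Zeno effect of \cite{FP}, and it was observed in \cite{Burgarth} that such a confinement can enrich the dynamics. Householder reflections are used for state transfer in \cite{ITV}. A generic diagonal potential is combined with Kronecker's theorem in \cite{KLY}. Lemma~\ref{LEM_raman} below is a form of the classical adiabatic elimination of detuned levels.

\subsection{Framework and notations}

Let $H$ be a separable complex Hilbert space of infinite dimension. Its product $\langle\cdot,\cdot\rangle$ is antilinear in the first variable, and $xx^*$ denotes the operator $\psi\mapsto\langle x,\psi\rangle x$. We set $\N=\{1,2,\dots\}$ and consider
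\begin{equation}\label{EQ_main}
\frac{d}{dt}\psi=A_{u(t)}\psi,\qquad A_u=A+uB+u^2C .
\end{equation}

\begin{assumption}\label{ASS}
The operators $A$, $B$, $C$ satisfy the following conditions.
\begin{enumerate}
\item $A$ is skew-adjoint with compact resolvent. We fix a Hilbert basis $(\phi_j)_{j\in\N}$ with $A\phi_j=-\ii\lambda_j\phi_j$.
\item $B$ is skew-symmetric, $C$ is skew-adjoint, their domains contain $D(A)$, and $D(A)$ is a core for $C$. For every real $u$, the operator $A_u$ is skew-adjoint with domain $D(A)$.
\item The family $(\lambda_j)_{j\in\N}$ is rationally independent: no nontrivial finite combination with integer coefficients vanishes.
\end{enumerate}
\end{assumption}

An exponent $s\geq0$ is \emph{admissible} if $D(|A_u|^s)$ does not depend on $u\in\R$. We then denote this space by $H_s$ and set $\|\psi\|_s=\|(1+|A|)^s\psi\|$. By the closed graph theorem, replacing $A$ with $A_u$ gives an equivalent norm. By interpolation, every $s\leq1$ is admissible, and so is every $s\leq k/2$ under \cite[Assumption~1]{BCC}. The words ``unit'' and ``orthonormal'' always refer to $H$.

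For a finite set $\Lambda\subset\N$, let $\LL_\Lambda$ be the span of $(\phi_j)_{j\in\Lambda}$ and let $\pi_\Lambda$ be the orthogonal projection onto it. The compression of an operator $X$ is $X^{(\Lambda)}=\pi_\Lambda X_{\upharpoonright\LL_\Lambda}$. When $\Lambda=\{1,\dots,N\}$ we write $\LL_N$, $\pi_N$ and $X^{(N)}$. Matrices and diagonal operators refer to the basis $(\phi_j)$ unless another basis is named. We put $b_{jl}=\langle\phi_j,B\phi_l\rangle$ and $c_{jl}=\langle\phi_j,C\phi_l\rangle$.

\begin{definition}
A \emph{shape with $p$ pulses} is a vector $\theta=(\theta_0,\dots,\theta_{2p})$ of positive numbers with sum $1$. It defines the $1$-periodic function $w_\theta$ that takes on $[0,1)$ the values $0,1,0,\dots,1,0$, on consecutive intervals of lengths $\theta_0,\dots,\theta_{2p}$.
\end{definition}

Given an amplitude $\delta$ and a shape $\theta$, the only controls we allow are
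\[
u(t)=\delta\,w_\theta(t/\tau),\qquad 0\leq t\leq n\tau,
\]
where $\tau>0$ and $n\in\N$. The corresponding propagator of (\ref{EQ_main}) is $F_\tau^n$, with
\begin{equation}\label{EQ_floquet}
F_\tau=e^{\tau\theta_{2p}A}\,e^{\tau\theta_{2p-1}A_\delta}\cdots e^{\tau\theta_1A_\delta}\,e^{\tau\theta_0A}.
\end{equation}
For $p=1$ the control is a rectangular wave with fixed duty cycle and fixed initial phase. ``Almost every shape'' refers to the Lebesgue measure of the simplex.

\begin{definition}
Two levels $j\neq l$ are \emph{adjacent} if $|b_{jl}|+|c_{jl}|\neq0$. The system is \emph{connected} if this graph on $\N$ is connected. It is \emph{real} if all the numbers $\ii b_{jl}$ and $\ii c_{jl}$ are real.
\end{definition}

Connectedness amounts to the existence of a chain of connectedness in the sense of \cite{BCC}. Equation (\ref{EQ_schrod}) gives a real system when the eigenfunctions are chosen real.

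A pulse of large height $\delta$ and of length $t/\delta^2$ acts approximately as $e^{tC}$. The next condition asks that many transition amplitudes of such a pulse be independent functions of $t$. It does not involve $B$.

\begin{definition}\label{DEF_rich}
The polarizability $C$ is \emph{rich} if for every $N$ there exists a set $L\subset\N$ of cardinality $N$ such that the $N^2$ functions
\[
t\in\R\mapsto\langle\phi_j,e^{tC}\phi_l\rangle,\qquad j\leq N,\quad l\in L,
\]
are linearly independent over $\CC$.
\end{definition}

\subsection{Main results}

In the three statements below, the exceptional set of shapes may depend on $\delta$. The exceptional amplitudes and shapes do not depend on the initial states, the targets, the norm or the tolerance.

\begin{thm}\label{THE_one}
Under Assumption~\ref{ASS}, the following properties are equivalent.
\begin{enumerate}
\item[(i)] The system is connected.
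\item[(ii)] The system is approximately controllable on the unit sphere of $H$ with piecewise constant real controls.
\item[(iii)] For all but countably many $\delta\in\R$ and almost every shape with one pulse, the following holds. For every admissible $s$, all unit vectors $\psi,\psi'$ belonging to $H_s$ and every $\varepsilon>0$, there exist $\tau>0$ and $n\in\N$ such that
\[
\|F_\tau^n\psi-\psi'\|_s<\varepsilon .
\]
\end{enumerate}
\end{thm}

The equivalence of (i) and (ii) is essentially known \cite{CMSB,BCC}. The new assertion is (iii).

\begin{thm}\label{THE_two}
Let Assumption~\ref{ASS} hold and let $C$ be rich. For all but countably many $\delta\in\R$, every $p\geq2$ and almost every shape with $p$ pulses, the following holds. For every admissible $s$, every $m\in\N$, all orthonormal families $(\psi_a)_{a\leq m}$ and $(\psi'_a)_{a\leq m}$ of vectors of $H_s$ and every $\varepsilon>0$, there exist $\tau>0$ and $n\in\N$ such that
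\[
\|F_\tau^n\psi_a-\psi'_a\|_s<\varepsilon\qquad\text{for every }a\leq m .
\]
\end{thm}

The number of pulses in Theorem~\ref{THE_two} does not depend on $m$. This is an infinite dimensional effect: in dimension $N>2p+2$, trains with $p$ pulses per period produce only a nowhere dense subset of the unitary group (Proposition~\ref{PRO_nogo}).

For real systems, time reversal symmetry rules out $p=1$ in Theorem~\ref{THE_two}. The next result shows that it is the only obstruction.

\begin{thm}\label{THE_sym}
Let Assumption~\ref{ASS} hold, let the system be real and let $C$ be rich. For all but countably many $\delta\in\R$ and almost every shape with one pulse, the following properties of a unitary operator $\hat\Upsilon$ of $H$ are equivalent.
\begin{enumerate}
\item[(a)] For every $N$ and every $\varepsilon>0$ there exist $\tau>0$ and $n\in\N$ such that $\|F_\tau^n\phi_j-\hat\Upsilon\phi_j\|<\varepsilon$ for all $j\leq N$.
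\item[(b)] There is a diagonal unitary operator $R$ such that the matrix of $R^{-1}\hat\Upsilon R$ is symmetric.
\end{enumerate}
\end{thm}

Under these assumptions, a rectangular wave can exchange any finite number of disjoint pairs of levels at once. It cannot permute three levels cyclically.

\subsection{Content of the paper}

Section~\ref{SEC_finite} contains three results on matrices. In Section~\ref{SEC_infinite} we select the amplitude and the shape, show that pulse trains imitate a large space of constant Hamiltonians, and prove the theorems. Section~\ref{SEC_examples} verifies the assumptions for the two models considered in \cite{BCC}: bounded potentials, in the generic case, and the harmonic oscillator with a Gaussian polarizability, after addition of a constant field.

\section{FINITE DIMENSIONAL PRELIMINARY RESULTS}\label{SEC_finite}

We use Kronecker's theorem in the following form. If $\omega_1,\dots,\omega_q$ are rationally independent, then for every $T$ the set $\{(e^{\ii t\omega_a})_{a\leq q}:t>T\}$ is dense in the $q$-dimensional torus. The canonical basis of $\CC^N$ is denoted by $(e_j)$.

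\subsection{Prescribing one eigenvector}

Given a finite family of vectors of $\CC^N$, join two indices $j$ and $l$ when they both lie in the support of some vector of the family. We call the family \emph{linking} if the resulting graph on $\{1,\dots,N\}$ is connected.

\begin{lemma}\label{LEM_vector}
Let $\mathcal X$ be a real vector space of Hermitian $N\times N$ matrices. Assume that it contains the real diagonal matrices, and the matrices $xx^*$ for all $x$ in some linking family. Then, for every unit vector $r$ with positive coordinates and every $\varepsilon>0$, some $X\in\mathcal X$ has a simple eigenvalue whose unit eigenvector $v$ satisfies $\big||v_j|-r_j\big|<\varepsilon$ for all $j$.
\end{lemma}

\begin{proof}
We argue by induction on $N$, the case $N=1$ being trivial. Let $N\geq2$ and pick a vector $x$ of the family whose support $S$ has at least two elements. Define
\[
y_j=r_jx_j/|x_j|\quad(j\in S),\qquad y_j=0\quad(j\notin S).
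\]
If the support of a vector $x'$ of the family meets $S$, then $\langle y,x'\rangle$ is a nonzero linear function of $r$. It is enough to treat a dense set of vectors $r$, so we may assume that all these numbers are nonzero.

Put $\rho=\langle x,y\rangle=\sum_jr_j|x_j|>0$ and
\[
X_0=\diag\big(\rho|x_j|/r_j\big)-xx^*\in\mathcal X .
\]
The equation $X_0z=0$ means that $z_j=\rho^{-1}\langle x,z\rangle y_j$ for all $j\in S$. Hence $K=\ker X_0$ has an orthonormal basis made of $y/\|y\|$ and of the $e_j$ with $j\notin S$. Its dimension is less than $N$.

Consider the compressions to $K$ of the elements of $\mathcal X$, written in this basis. The diagonal matrices that are constant on $S$ give all real diagonal matrices. For $x'$ in the family, $x'x'^*$ gives $\tilde x'\tilde x'^*$, where $\tilde x'$ is the projection of $x'$ onto $K$. By the choice of $r$, the support of $\tilde x'$ is obtained from that of $x'$ by collapsing $S$ to a point. The projected family is therefore linking.

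Apply the induction hypothesis to the unit vector $(\|y\|,(r_j)_{j\notin S})$. We obtain $Y\in\mathcal X$ whose compression to $K$ has a simple eigenvalue, with a unit eigenvector $v'\in K$ satisfying $\big||v'_j|-r_j\big|<\varepsilon$ for all $j\leq N$. By first order perturbation theory for a multiple eigenvalue \cite[Chapter~II]{Kato}, for small $\eta\neq0$ the matrix $X_0+\eta Y$ has a simple eigenvalue with a unit eigenvector that tends to $v'$ as $\eta\to0$.
\end{proof}

\begin{proposition}\label{PRO_householder}
Let $\mathcal X$ be as in Lemma~\ref{LEM_vector}. Let $\mathcal K$ be the closure of the set of matrices $Re^{\ii X}R^{-1}$, with $X\in\mathcal X$ and $R$ diagonal and unitary. For all unit vectors $x,y\in\CC^N$, some element of $\mathcal K$ maps $x$ to $y$.
\end{proposition}

\begin{proof}
Let $X\in\mathcal X$ have a simple eigenvalue with unit eigenvector $v$. Let $D$ be a real diagonal matrix with rationally independent entries. The eigenvalues of $X+tD$ can be labelled as analytic functions $\xi_a(t)$ of $t\in\R$ \cite[Chapter~II]{Kato}. As $t\to+\infty$, the ratios $\xi_a(t)/t$ tend to the entries of $D$, in some order. So no nontrivial integer combination of the $\xi_a$ vanishes identically, and the $\xi_a(t)$ are rationally independent for all but countably many $t$.

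For such $t$, Kronecker's theorem shows that $\mathcal K$ contains every unitary matrix that is diagonal in the eigenbasis of $X+tD$. One vector of this basis tends to $v$ as $t\to0$. Hence
\begin{equation}\label{EQ_householder}
I+(\zeta-1)vv^*\in\mathcal K\qquad\text{whenever }|\zeta|=1 .
\end{equation}
Conjugation by $R$ changes the arguments of the $v_j$ at will. By Lemma~\ref{LEM_vector}, (\ref{EQ_householder}) thus holds for a dense set of unit vectors $v$, and therefore for all of them.

If $x=y$, take the identity. Otherwise let $v=(x-y)/\|x-y\|$. The vectors $x$ and $y$ have the same component orthogonal to $v$, so $|\langle v,x\rangle|=|\langle v,y\rangle|$. Choose $\zeta$ in (\ref{EQ_householder}) with $\zeta\langle v,x\rangle=\langle v,y\rangle$.
\end{proof}

\subsection{Prescribing a unitary matrix with auxiliary levels}

Every unitary $N\times N$ matrix can be written as
\begin{equation}\label{EQ_diag}
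U=Y\diag(e^{\ii\omega_1},\dots,e^{\ii\omega_N})Y^*,
\end{equation}
with $Y$ unitary and the $\omega_a$ real. Adding multiples of $2\pi$, we may take the $\omega_a$ nonzero and distinct.

\begin{lemma}\label{LEM_raman}
Let $U$, $Y$ and $\omega_a$ be as above, let $M=\diag(-1/\omega_a)$, and let $Z$ be any Hermitian $N\times N$ matrix. Define
\begin{equation}\label{EQ_Xeta}
X_\eta=\frac1{\eta^2}\begin{pmatrix}0&0\\0&M\end{pmatrix}+\frac1\eta\begin{pmatrix}0&Y\\Y^*&Z\end{pmatrix}.
\end{equation}
Along some sequence $\eta\to0$, the matrix $e^{\ii X_\eta}$ tends to $U\oplus D$, with $D$ diagonal and unitary.
\end{lemma}

\begin{proof}
Let $\xi_a=\big(Ye_a,\ \eta\omega_ae_a-\eta^2\omega_aM^{-1}Ze_a\big)$. The first component of $X_\eta\xi_a$ is $\omega_aYe_a+O(\eta)$. Since $\omega_aMe_a=-e_a$, the second one is
\[
\eta^{-1}e_a+\big(\eta^{-2}M+\eta^{-1}Z\big)\big(\eta\omega_ae_a-\eta^2\omega_aM^{-1}Ze_a\big)=O(\eta).
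\]
Therefore $\|e^{\ii X_\eta}\xi_a-e^{\ii\omega_a}\xi_a\|\leq\|(X_\eta-\omega_a)\xi_a\|=O(\eta)$, and $e^{\ii X_\eta}(Ye_a,0)$ tends to $(UYe_a,0)$.

Each $-1/\omega_a$ is a simple eigenvalue of $\lim\eta^2X_\eta=0\oplus M$. So $X_\eta$ has an eigenvector that tends to $(0,e_a)$. Choose a sequence along which the $N$ corresponding eigenvalues of $e^{\ii X_\eta}$ converge.
\end{proof}

\subsection{An obstruction in finite dimension}

The next result is not needed for the proofs. It shows that the conclusion of Theorem~\ref{THE_two} fails for all Galerkin approximations of large order, even when the shape is free.

\begin{proposition}\label{PRO_nogo}
Let $A'$ and $A''$ be skew-Hermitian $N\times N$ matrices, with $N>2p+2$. The matrices
\[
\big(e^{t_{2p}A'}e^{t_{2p-1}A''}\cdots e^{t_1A''}e^{t_0A'}\big)^n,\qquad t_0,\dots,t_{2p}\in\R,\quad n\in\N,
\]
form a nowhere dense subset of the unitary group $\mathrm U(N)$.
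\end{proposition}

\begin{proof}
Fix orthonormal eigenbases of $A'$ and $A''$. Let $\mathbf T$ be the torus of tuples $(D_0,\dots,D_{2p})$ of unitary matrices, where $D_q$ is diagonal in the first basis for even $q$ and in the second for odd $q$. It has dimension $(2p+1)N$. The discriminant of the characteristic polynomial of $F=D_{2p}\cdots D_0$ is a nonzero analytic function on $\mathbf T$. Hence the set $\mathbf T'$ where $F$ has simple spectrum is dense in $\mathbf T$.

Consider the pairs made of a point of $\mathbf T'$ and of a unitary matrix commuting with the corresponding $F$. They form a semi-algebraic set of dimension $(2p+2)N$. The closure of its projection to $\mathrm U(N)$ is semi-algebraic, of dimension at most $(2p+2)N<N^2$ \cite[Section~2.8]{BCR}. This closure contains $F^n$ for every point of $\mathbf T'$, hence for every point of $\mathbf T$.
\end{proof}

\section{INFINITE DIMENSIONAL SYSTEMS}\label{SEC_infinite}

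Assumption~\ref{ASS} is in force throughout this section.

\subsection{Choice of the amplitude and of the shape}

By the closed graph theorem, $B$ and $C$ are relatively bounded with respect to each $A_u$. So $u\mapsto\ii A_u$ is, near the real axis, a self-adjoint holomorphic family of type (A) with compact resolvent. By \cite[Theorem~VII.3.9]{Kato}, there are analytic maps $\mu_k:\R\to\R$ and $\chi_k:\R\to H$ such that $(\chi_k(u))_{k\in\N}$ is a Hilbert basis for every $u$, and
\[
A_u\chi_k(u)=-\ii\mu_k(u)\chi_k(u),\qquad\mu_k(0)=\lambda_k .
\]
We write $\mu_k$ and $\chi_k$ for the values at $u=\delta$, and define sequences $\sigma_{jl}$ by
\[
\sigma_{jl}(k)=\langle\phi_j,\chi_k\rangle\langle\chi_k,\phi_l\rangle,\qquad k\in\N .
\]

\begin{lemma}\label{LEM_generic}
For all but countably many $\delta\in\R$, the following properties hold.
\begin{enumerate}
\item[(a)] The $\mu_k$ are rationally independent. For every $p$ and almost every shape with $p$ pulses, so is the family made of all the numbers $\theta_q\lambda_j$ ($q$ even, $j\in\N$) and $\theta_q\mu_k$ ($q$ odd, $k\in\N$).
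\item[(b)] If $j$ and $l$ are adjacent, the sequence $\sigma_{jl}$ is not zero.
\item[(c)] If $C$ is rich, then for every $N$ there is a set $L$ of cardinality $N$ such that the sequences $\sigma_{jl}$, $j\leq N$, $l\in L$, are linearly independent over $\CC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nontrivial integer combination of the functions $\mu_k(\cdot)$ is analytic and does not vanish at $0$, so it has countably many zeros. There are countably many such combinations, which proves the first assertion. A nontrivial integer relation in the second family reads $\sum_q\theta_q\rho_q=0$. Here each $\rho_q$ is an integer combination of the $\lambda_j$ or of the $\mu_k$, and the $\rho_q$ are not all zero. Each of these countably many equations defines a null subset of the simplex.

(b) For $j\neq l$ we have $-\ii\sum_k\mu_k\sigma_{jl}(k)=\langle\phi_j,A_\delta\phi_l\rangle=\delta(b_{jl}+\delta c_{jl})$. For adjacent levels, this vanishes for at most two values of $\delta$.

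(c) Fix $N$ and take $L$ from Definition~\ref{DEF_rich}. There are real numbers $t_1,\dots,t_{N^2}$ such that the square matrix $(\langle\phi_j,e^{t_aC}\phi_l\rangle)_{(j,l),a}$ is invertible. As $\delta\to\infty$, $\delta^{-2}A_\delta\psi$ tends to $C\psi$ for every $\psi$ in the common core $D(A)$. Hence $e^{t\delta^{-2}A_\delta}$ tends strongly to $e^{tC}$ \cite[Theorems~VIII.25 and~VIII.21]{RS}. Since
\[
\langle\phi_j,e^{t\delta^{-2}A_\delta}\phi_l\rangle=\sum_ke^{-\ii t\delta^{-2}\mu_k}\sigma_{jl}(k),
\]
the $N^2$ sequences $\sigma_{jl}$ are independent for some large $\delta$. For this $\delta$, some minor of order $N^2$ of the array $(\sigma_{jl}(k))_{(j,l),k}$ is nonzero. That minor is an analytic function of $\delta\in\R$, so it has countably many zeros. Finally, take the union over $N$ of these sets of zeros.
\end{proof}

For the rest of this section we fix such an amplitude $\delta$, a shape $\theta$ as in (a), and an admissible exponent $s$.

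\subsection{Effective Hamiltonians}

Let $\mathcal F$ be the closure of $\{F_\tau^n:\tau>0,\ n\in\N\}$ in the space of bounded operators on $H_s$, for the topology of pointwise convergence on $H_s$. Let $\mathcal D$ be the real linear span of the $\phi_j\phi_j^*$, and $\mathcal G$ that of the $\chi_k\chi_k^*$. Their elements have finite rank and are bounded on $H_s$.

\begin{definition}
An \emph{effective Hamiltonian} is an operator
\[
X=f+RGR^{-1}+G',
\]
where $f\in\mathcal D$, $G,G'\in\mathcal G$ and $R$ is a diagonal unitary operator. If $p=1$, we require $G'=0$.
\end{definition}

\begin{lemma}\label{LEM_effective}
If $X$ is an effective Hamiltonian, then $e^{\ii X}\in\mathcal F$.
\end{lemma}

\begin{proof}
Let $D_0,\dots,D_{2p}$ be unitary operators, with $D_q$ diagonal in the basis $(\phi_j)$ for even $q$ and in the basis $(\chi_k)$ for odd $q$. By Lemma~\ref{LEM_generic}(a) and Kronecker's theorem, there is a sequence $\tau\to\infty$ along which, for all $q$ at once, every diagonal entry of the factor of index $q$ in (\ref{EQ_floquet}) tends to the corresponding entry of $D_q$.

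Each factor is diagonal and unitary for one of the two equivalent norms $\|(1+|A|)^s\cdot\|$ and $\|(1+|A_\delta|)^s\cdot\|$. So the factors are uniformly bounded on $H_s$ and converge pointwise on $H_s$. It follows that $(D_{2p}\cdots D_0)^n\in\mathcal F$ for every $n$.

Take $D_0=R^{-1}$, $D_1=e^{\ii G/n}$ and $D_2=e^{\ii f/n}R$. If $p\geq2$, take $D_3=e^{\ii G'/n}$ and $D_q=I$ for $q\geq4$. We get
\[
\big(e^{\ii G'/n}\,e^{\ii f/n}\,e^{\ii RGR^{-1}/n}\big)^n\in\mathcal F .
\]
By the Lie product formula for bounded operators on $H_s$, this tends to $e^{\ii X}$ in norm as $n\to\infty$.
\end{proof}

\subsection{Reduction to finitely many levels}

Let $\Lambda\subset\N$ be finite. A unitary operator $U$ of $\LL_\Lambda$ is \emph{realizable} if $U\oplus D\in\mathcal F$ for some diagonal unitary operator $D$ of $\LL_\Lambda^\perp$. We ask that $D$ be diagonal so that it preserves the norm $\|\cdot\|_s$.

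Every sequence of diagonal unitary operators has a subsequence that converges entrywise, hence pointwise on $H_s$. Therefore a limit of realizable operators of $\LL_\Lambda$ is realizable.

\begin{lemma}\label{LEM_zeno}
If $X$ is an effective Hamiltonian and $\Lambda$ is finite, then $e^{\ii X^{(\Lambda)}}$ is realizable.
\end{lemma}

\begin{proof}
Let $N\geq\max\Lambda$ and set
\[
h=\pi_\Lambda+\sum_{j\leq N,\ j\notin\Lambda}(j+1)\phi_j\phi_j^*\in\mathcal D .
\]
Since $e^{2\pi\ii h}=I$, Duhamel's formula gives, in the operator norm of $H_s$,
\[
e^{\ii(2\pi h+X/q)}=I+\frac{\ii}{q}\bar X_N+O(q^{-2}),\qquad
\bar X_N=\int_0^1e^{-2\pi\ii th}Xe^{2\pi\ii th}\,dt .
\]
Taking the $q$-th power, we see that $e^{\ii(2\pi qh+X)}$ tends to $e^{\ii\bar X_N}$ as the integer $q$ tends to infinity. Each $2\pi qh+X$ is an effective Hamiltonian, so $e^{\ii\bar X_N}\in\mathcal F$ by Lemma~\ref{LEM_effective}.

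The average $\bar X_N$ retains only the diagonal blocks of $X$ on the eigenspaces of $h$:
\[
\bar X_N=\pi_\Lambda X\pi_\Lambda+\sum_{j\leq N,\ j\notin\Lambda}\langle\phi_j,X\phi_j\rangle\phi_j\phi_j^*+(I-\pi_N)X(I-\pi_N).
\]
The last term tends to $0$ in the operator norm of $H_s$ as $N\to\infty$, because $X$ has finite rank and its range lies in $H_s$. Hence $e^{\ii\bar X_N}$ tends pointwise on $H_s$ to $e^{\ii X^{(\Lambda)}}\oplus\diag\big(e^{\ii\langle\phi_j,X\phi_j\rangle}\big)_{j\notin\Lambda}$.
\end{proof}

\begin{lemma}\label{LEM_tail}
Let $m\in\N$ and let $(\Lambda_\nu)$ be an increasing sequence of finite sets with union $\N$. Assume that, for every $\nu$, any orthonormal $m$-tuple of $\LL_{\Lambda_\nu}$ is mapped to any other by a realizable operator. Then, for all orthonormal families $(\psi_a)_{a\leq m}$ and $(\psi'_a)_{a\leq m}$ of vectors of $H_s$ and every $\varepsilon>0$, there exist $\tau$ and $n$ with $\|F_\tau^n\psi_a-\psi'_a\|_s<\varepsilon$ for all $a\leq m$.
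\end{lemma}

\begin{proof}
For large $\nu$, apply the Gram--Schmidt process to $(\pi_{\Lambda_\nu}\psi_a)_a$ and to $(\pi_{\Lambda_\nu}\psi'_a)_a$. This gives orthonormal tuples $(x^\nu_a)$ and $(y^\nu_a)$. Both Gram matrices tend to the identity. Hence $y_a^\nu\to\psi'_a$ in $H_s$, and $\pi_{\Lambda_\nu}\psi_a=\sum_b\gamma^\nu_{ab}x^\nu_b$ with $(\gamma^\nu_{ab})\to I$. Choose $U_\nu\oplus D_\nu\in\mathcal F$, with $D_\nu$ diagonal and unitary, such that $U_\nu x_a^\nu=y_a^\nu$. Then
\[
(U_\nu\oplus D_\nu)\psi_a=\sum_b\gamma^\nu_{ab}y^\nu_b+D_\nu(I-\pi_{\Lambda_\nu})\psi_a
\]
tends to $\psi'_a$ in $H_s$. The conclusion follows from the definition of $\mathcal F$.
\end{proof}

\subsection{Controllability with one pulse per period}

\begin{proof}[Proof of Theorem~\ref{THE_one}]
Property (iii) with $s=0$ implies (ii).

Assume that (i) fails. Let $Q\neq0,I$ be the orthogonal projection onto the closed span of the $\phi_j$ with $j$ in one connected component. Then $QA_u\phi_l=A_uQ\phi_l$ for all $l$ and $u$. The span of the $\phi_l$ is a core for $A_u$, so $Q$ commutes with every $e^{tA_u}$. Thus $\|Q\psi(t)\|$ is constant along trajectories, and (ii) fails.

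Assume (i). The set $\N$ is an increasing union of finite sets $\Lambda$, each of which induces a connected subgraph. Fix one of them. By Lemma~\ref{LEM_generic}(b), any two adjacent levels of $\Lambda$ lie in the support of some $\pi_\Lambda\chi_k$. Finitely many of these vectors thus form a linking family, and
\[
\mathcal X=\{(f+G)^{(\Lambda)}:f\in\mathcal D,\ G\in\mathcal G\}
\]
satisfies the assumptions of Lemma~\ref{LEM_vector}. For every diagonal unitary $R$,
\begin{equation}\label{EQ_conj}
(f+RGR^{-1})^{(\Lambda)}=R^{(\Lambda)}\,(f+G)^{(\Lambda)}\,(R^{(\Lambda)})^{-1}.
\end{equation}
By Lemma~\ref{LEM_zeno}, every element of the set $\mathcal K$ of Proposition~\ref{PRO_householder} is therefore realizable. That proposition and Lemma~\ref{LEM_tail}, with $m=1$, give (iii).
\end{proof}

\begin{remark}
Neither parameter can be dispensed with. If $\tau$ is fixed, then $\langle\psi,F_\tau\psi\rangle$ is conserved, and this function is constant on the sphere only when $F_\tau$ is scalar. If $n$ is bounded, the states reachable from $\psi$ lie in a finite union of continuous images of products of circles. This is a compact set, so it is not dense in the sphere.
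\end{remark}

\subsection{Simultaneous controllability with two pulses per period}

To apply Lemma~\ref{LEM_raman}, we need $N$ auxiliary levels whose couplings to the first $N$ levels can be chosen freely. This is where richness is used.

\begin{lemma}\label{LEM_block}
Let $C$ be rich and let $N\in\N$. There is a set $L$ of $N$ integers larger than $N$ with the following property. For every complex matrix $(Y_{jl})_{j\leq N,\,l\in L}$, there is a finitely supported complex sequence $g$ such that
\begin{equation}\label{EQ_block}
\sum_kg_k\sigma_{jl}(k)=\begin{cases}0&\text{if }j\leq N\text{ and }l\leq N,\\ Y_{jl}&\text{if }j\leq N\text{ and }l\in L.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the span of the $\sigma_{jl}$ with $j,l\leq N$, so that $\dim E\leq N^2$. Apply Lemma~\ref{LEM_generic}(c) with $N^2+2N$ in place of $N$, and discard the indices $l\leq N$. We obtain a set $L'$ of at least $N^2+N$ integers larger than $N$ such that the $\sigma_{jl}$, $j\leq N$, $l\in L'$, are independent. Let $E(L')$ be their span.

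If $E\cap E(L')$ contains a nonzero vector, remove from $L'$ an index $l$ that occurs in the expansion of this vector. The dimension of the intersection drops. After at most $N^2$ removals the intersection is $\{0\}$. Let $L$ consist of $N$ of the remaining indices.

The right-hand side of (\ref{EQ_block}) now defines a linear form on $E\oplus E(L)$. On a finite dimensional space of sequences, every linear form is a finite combination of coordinate forms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THE_two}]
By Lemma~\ref{LEM_tail}, it is enough to show that, for every $N$, every unitary operator $U$ of $\LL_N$ is realizable. Write $U$ as in (\ref{EQ_diag}). Take $L$ from Lemma~\ref{LEM_block}, index the columns of $Y$ by $L$, and let $g$ solve (\ref{EQ_block}). Define two elements of $\mathcal G$ by
\[
G'=\sum_k(\operatorname{Re}g_k)\chi_k\chi_k^*,\qquad G=\sum_k(\operatorname{Im}g_k)\chi_k\chi_k^* .
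\]
The left-hand side of (\ref{EQ_block}) is $\langle\phi_j,(G'+\ii G)\phi_l\rangle$. Thus $(G'+\ii G)^{(N)}=0$. Taking Hermitian and skew-Hermitian parts gives $G'^{(N)}=G^{(N)}=0$.

Let $R$ be multiplication by $\ii$ on $\LL_N$ and the identity on $\LL_N^\perp$. For $j\leq N<l$ we have $\langle\phi_j,RGR^{-1}\phi_l\rangle=\ii\langle\phi_j,G\phi_l\rangle$. With $\Lambda=\{1,\dots,N\}\cup L$, it follows that
\[
(RGR^{-1}+G')^{(\Lambda)}=\begin{pmatrix}0&Y\\Y^*&Z\end{pmatrix}
\]
for some Hermitian matrix $Z$. Hence each matrix $X_\eta$ in (\ref{EQ_Xeta}) is the compression to $\LL_\Lambda$ of an effective Hamiltonian. By Lemmas~\ref{LEM_zeno} and~\ref{LEM_raman}, an operator $U\oplus D$ of $\LL_\Lambda$, with $D$ diagonal and unitary, is realizable. So $U$ is realizable.
\end{proof}

\subsection{Time reversal symmetry}

\begin{proof}[Proof of Theorem~\ref{THE_sym}]
Here $p=1$ and $s=0$. Let $J$ be the antilinear isometry that fixes every $\phi_j$. Since the system is real, $J$ commutes with $\ii A_\delta$ on the span of the $\phi_j$, hence on $D(A)$. The $\mu_k$ are simple, so $J$ commutes with each $\chi_k\chi_k^*$. Thus $\sigma_{jl}=\sigma_{lj}$ is real, and the matrix of $e^{tA_\delta}$ is symmetric.

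Assume (a). We have $F_\tau=R_\tau S_\tau R_\tau^{-1}$, where
\[
R_\tau=e^{\tau(\theta_2-\theta_0)A/2},\qquad
S_\tau=e^{\tau(\theta_0+\theta_2)A/2}\,e^{\tau\theta_1A_\delta}\,e^{\tau(\theta_0+\theta_2)A/2}.
\]
The matrix of $S_\tau$ is symmetric, and so is that of $S_\tau^n=R_\tau^{-1}F_\tau^nR_\tau$. Take a sequence of pairs $(\tau,n)$ along which the entries of $F_\tau^n$ tend to those of $\hat\Upsilon$. Along a subsequence, the entries of $R_\tau$ converge as well. Passing to the limit gives (b).

Assume (b), and let $S=R^{-1}\hat\Upsilon R$. Symmetry means that $JSJ=S^{-1}$. Hence $J\varphi(S)J=\overline\varphi(S)$ for every trigonometric polynomial $\varphi$ on the unit circle, and then for every bounded Borel function $\varphi$. Taking for $\varphi$ the principal argument, we get $S=e^{\ii K}$, where $K$ is bounded and self-adjoint and has a real matrix.

Fix $N$ and write $U=e^{\ii K^{(N)}}$ as in (\ref{EQ_diag}), with $Y$ real and orthogonal. Take $L$ and $g$ from Lemma~\ref{LEM_block}, and let $\Lambda=\{1,\dots,N\}\cup L$. As $Y$ and the $\sigma_{jl}$ are real, we may replace $g$ with its real part. Then $G=\sum_kg_k\chi_k\chi_k^*$ belongs to $\mathcal G$. With $Z=G^{(L)}$, the matrix $X_\eta$ in (\ref{EQ_Xeta}) equals $(f+\eta^{-1}G)^{(\Lambda)}$ for some $f\in\mathcal D$. By (\ref{EQ_conj}) and Lemmas~\ref{LEM_zeno} and~\ref{LEM_raman}, the operator $R^{(N)}e^{\ii K^{(N)}}(R^{(N)})^{-1}$ is realizable.

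Finally, the operators $\pi_NK\pi_N$ are uniformly bounded and tend strongly to $K$. So $Re^{\ii\pi_NK\pi_N}R^{-1}\phi_j$ tends to $\hat\Upsilon\phi_j$ for every $j$, which gives (a).
\end{proof}

\section{EXAMPLES}\label{SEC_examples}

\subsection{Bounded potentials}

Let $\Omega$ be a smooth compact connected Riemannian manifold without boundary, or a bounded connected open subset of $\R^d$ with Dirichlet conditions. Let $V$, $W_1$ and $W_2$ be real, measurable and bounded. Equation (\ref{EQ_schrod}) has the form (\ref{EQ_main}), with $H=L^2(\Omega,\CC)$, $A=\ii(\Delta-V)$, $B=-\ii W_1$ and $C=-\ii W_2$. We choose real eigenfunctions. By elliptic regularity, they are of class $C^1$ in $\Omega$.

The first two items of Assumption~\ref{ASS} always hold. The third is a condition on $V$ alone, which is generic on Euclidean domains \cite{MS}. On a compact manifold with smooth potentials, every $s$ is admissible and $H_s=H^{2s}(\Omega,\CC)$. Let $\mathcal V$ be one of the Banach spaces $L^\infty(\Omega,\R)$ or $C^r(\overline\Omega,\R)$, with $r=0,1,2,\dots$

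\begin{proposition}\label{PRO_bounded}
Assume that the eigenvalues of $-\Delta+V$ are rationally independent. Then $C$ is rich for every $W_2$ in a dense $G_\delta$ subset of $\mathcal V$. If $\Omega$ is an interval, $C$ is rich for every strictly monotone $W_2$. In both cases, Theorem~\ref{THE_one}(iii) and the conclusions of Theorems~\ref{THE_two} and~\ref{THE_sym} hold for every $W_1$.
\end{proposition}

The proof relies on the fact that the zeros of $\phi_l$ fill $\Omega$ as $l$ grows.

\begin{lemma}\label{LEM_products}
For every $N$ there is a set $L$ of cardinality $N$ such that the functions $\phi_j\phi_l$, $j\leq N$, $l\in L$, are linearly independent.
\end{lemma}

\begin{proof}
Let $O\subset\Omega$ be a small open ball and let $\zeta\in C_c^\infty(O,\R)$ have norm $1$ in $H$. If $\phi_l$ has no zero in $O$, testing its equation against $\zeta^2/\phi_l$ gives
\[
\lambda_l-\int_\Omega V\zeta^2=\int_O\Big(2\frac{\zeta}{\phi_l}\nabla\zeta\cdot\nabla\phi_l-\frac{\zeta^2}{\phi_l^2}|\nabla\phi_l|^2\Big)\leq\int_\Omega|\nabla\zeta|^2 .
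\]
Hence $\phi_l$ has a zero in $O$ for all large $l$.

Let $E$ be a finite dimensional space of continuous functions on $\Omega$. The evaluations at some finite set of points form a basis of the dual of $E$. They still do so when the points move in small balls. Therefore, for large $l$, an element of $E$ that vanishes at all the zeros of $\phi_l$ is zero.

In particular, if $w\in\LL_N$ and $w\phi_l\in E$, then $w\phi_l=0$. By unique continuation \cite{Aronszajn}, $\phi_l$ does not vanish identically on any nonempty open set, so $w=0$. We can now choose the elements of $L$ one at a time, taking for $E$ the span of the products already selected.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRO_bounded}]
Fix $N$, take $L$ from Lemma~\ref{LEM_products}, and denote the products by $h_1,\dots,h_{N^2}$. We have to show that a linear combination $h$ of these functions is zero whenever
\begin{equation}\label{EQ_push}
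\int_\Omega e^{-\ii tW_2}h=0\qquad\text{for all }t\in\R .
\end{equation}
Condition (\ref{EQ_push}) says that the image under $W_2$ of the measure with density $h$ is zero. If $W_2$ is strictly monotone on an interval, the integral of $h$ over every subinterval then vanishes, and $h=0$.

In general, choose measurable sets $O_1,\dots,O_{N^2}$ with $\det(\int_{O_a}h_b)\neq0$. Let $W^*$ be a simple function that takes distinct values on the atoms of the algebra generated by these sets. There are real polynomials $P_a$ with $P_a(W^*)=\mathbf 1_{O_a}$. The map
\[
\mathcal P(W)=\det\Big(\int_\Omega P_a(W)h_b\Big)_{a,b\leq N^2}
\]
is a continuous polynomial on $L^\infty(\Omega,\R)$, and $\mathcal P(W^*)\neq0$. By dominated convergence, $\mathcal P$ is also nonzero at some smooth function with compact support. So $\{\mathcal P\neq0\}$ is open and dense in $\mathcal V$. For $W_2$ in this set, (\ref{EQ_push}) gives $\int P_a(W_2)h=0$ for all $a$, whence $h=0$. Intersecting over $N$ proves the first assertion, by Baire's theorem.

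Theorems~\ref{THE_two} and~\ref{THE_sym} now apply. The former implies property (ii) of Theorem~\ref{THE_one}, hence property (iii).
\end{proof}

\subsection{The harmonic oscillator with a Gaussian polarizability}

For $a>0$ and real $b$ and $c$, consider in $H=L^2(\R,\CC)$ the equation
\begin{equation}\label{EQ_osc}
\ii\frac{\partial\psi}{\partial t}=(-\partial_x^2+x^2)\psi+u(t)x\psi+u^2(t)e^{-ax^2+bx+c}\psi .
\end{equation}
In \cite[Section~IV-B]{BCC}, the ground state is steered approximately to the other eigenstates under an algebraic independence condition on $a$ and $b$. We need no condition on the parameters.

The free spectrum is not rationally independent, so we add a constant field $\alpha$ and use the controls $u(t)=\alpha+\delta w_\theta(t/\tau)$. This amounts to replacing $(A,B,C)$ with $(A_\alpha,B+2\alpha C,C)$.

The first two items of Assumption~\ref{ASS} follow from the Kato--Rellich theorem. Multiplication by $x$ and multiplication by the Gaussian map $D(|A|^{s+1/2})$ into $D(|A|^s)$ for all $s\geq0$. By induction, $D(A_u^q)=D(A^q)$ for all $q\in\N$. By interpolation, every $s$ is admissible.

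\begin{proposition}\label{PRO_osc}
Let $a>0$ and $b,c\in\R$. For all but countably many $\alpha$, the triple $(A_\alpha,B+2\alpha C,C)$ associated with (\ref{EQ_osc}) satisfies Assumption~\ref{ASS}, is real, and has a rich polarizability. Theorem~\ref{THE_one}(iii) and the conclusions of Theorems~\ref{THE_two} and~\ref{THE_sym} therefore hold for this triple.
\end{proposition}

\begin{proof}
\emph{Rational independence.} Set $y=x+u/2$, $z=b/(2a)+u/2$ and $\kappa=e^{c+b^2/(4a)}$. Then
\[
\ii A_u+\frac{u^2}4=-\partial_y^2+y^2+P_u(y),\qquad P_u(y)=\kappa u^2e^{-a(y-z)^2}.
\]
The eigenvalues $\nu_1(u)<\nu_2(u)<\cdots$ of this operator are simple, hence analytic in $u$. Let $h_j$ be the normalized Hermite function with eigenvalue $2j-1$. Completing the square gives, for $\gamma>0$,
\begin{equation}\label{EQ_gauss}
\int_\R e^{-\gamma(y-z)^2}h_j(y)^2\,dy=Q_{j,\gamma}(z)\,e^{-\gamma z^2/(1+\gamma)},
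\end{equation}
where $Q_{j,\gamma}$ is a polynomial of degree exactly $2j-2$. In particular $\|P_uh_j\|\to0$ as $u\to+\infty$. Since $P_u\geq0$, the min--max principle gives $\nu_j(u)\to2j-1$.

Fix $j$. Let $\mathfrak m$ be the spectral measure of $h_j$ for the operator $-\partial_y^2+y^2+P_u-(2j-1)$. Its mean is $\langle h_j,P_uh_j\rangle$ and its second moment is $\|P_uh_j\|^2$. For large $u$, the only eigenvalue of this operator in $(-1,1)$ is $\beta=\nu_j(u)-2j+1$. Hence
\[
\big|\langle h_j,P_uh_j\rangle-\beta\big|\leq\int_{|\xi|\geq1}|\xi-\beta|\,d\mathfrak m(\xi)\leq2\|P_uh_j\|^2 .
\]
Use (\ref{EQ_gauss}) with $\gamma=a$ and with $\gamma=2a$. Since $2a/(1+2a)>a/(1+a)$, we obtain
\[
\nu_j(u)=2j-1+\kappa u^2e^{-az^2/(1+a)}\big(Q_{j,a}(z)+o(1)\big),\qquad u\to+\infty .
\]
The polynomials $Q_{j,a}$ have distinct degrees. So the analytic functions $u^2,\nu_1(u),\nu_2(u),\dots$ are linearly independent over $\R$, and their values at $u=\alpha$ are rationally independent for all but countably many $\alpha$. The eigenvalues $\nu_j(\alpha)-\alpha^2/4$ of $\ii A_\alpha$ are then rationally independent too.

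\emph{Richness.} Fix such a value $u=\alpha$, with $z\neq0$. Let $\phi_j$ be real normalized eigenfunctions of $\ii A_\alpha$, written in the variable $y$. With this choice the system is real. The function $P_\alpha$ is integrable, so the Liouville--Green approximation \cite[Chapter~6]{Olver} applies to the square integrable solution at each end of the line. It gives
\[
\phi_j(y)\sim\kappa_j^\pm|y|^{(\nu_j-1)/2}e^{-y^2/2}\qquad(y\to\pm\infty),
\]
with $\kappa_j^\pm\neq0$.

Let $L=\{N+1,\dots,2N\}$, and let $h$ be a nontrivial linear combination of the $\phi_j\phi_l$ with $j\leq N$ and $l\in L$. The sums $\nu_j+\nu_l$ are distinct by rational independence. One term thus dominates, and $h(y)\sim\kappa^\pm|y|^\omega e^{-y^2}$ as $y\to\pm\infty$, with $\omega\in\R$ and $\kappa^\pm\neq0$.

The polarizability is a strictly decreasing function of $|y-z|$. So (\ref{EQ_push}) would force $h(z+\xi)+h(z-\xi)=0$ for all $\xi$. But
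\[
\Big|\frac{h(z+\xi)}{h(z-\xi)}\Big|\sim\Big|\frac{\kappa^+}{\kappa^-}\Big|e^{-4z\xi}\qquad(\xi\to+\infty),
\]
and $z\neq0$. This contradiction shows that $C$ is rich. The three theorems apply as in Proposition~\ref{PRO_bounded}.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

For a connected system with rationally independent spectrum, approximate controllability does not require a field shaped for the target. A typical rectangular wave is enough, once its period and its number of periods are tuned. When the polarizability is rich, a second pulse in each period gives simultaneous approximate control of any finite number of states, because higher levels are always available as auxiliary states.

\subsection{Future works}

The periods supplied by Kronecker's theorem may be very long, and it would be useful to estimate them under Diophantine conditions. We do not know whether rational independence can be weakened to the non-degeneracy conditions of \cite{BCC}. Nor do we know whether, for equation (\ref{EQ_schrod}), connectedness can replace richness in Theorem~\ref{THE_two}. Finally, the proofs rely on the jumps of the field, so they say nothing about sinusoidal waves.

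\end{document}
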